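# A Polynomial-Time Incremental Method for Learning Ordered Noisy-Or Networks with Any Fixed Rate of Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that noisy-or belief networks with a given node ordering can be learned in polynomial time when each entry of each case is recorded independently with any fixed probability $\rho\in(0,1)$. No bound is placed on the number of parents, the depth, or the causal strengths. The method is an incremental competitive rule that uses $O(n^2)$ operations per case on $n$ nodes and performs no inference. For known $\rho$ and an arbitrary distribution of cases, it comes within $\varepsilon$ of the best noisy-or network, in expected Kullback–Leibler divergence, after

$$\widetilde O\big(n\,(n/\varepsilon)^{2\max\{1,\,(1-\rho)/\rho\}}\big)$$

cases. For inverse-polynomial $\varepsilon$, we prove that every method with this guarantee needs as many cases, up to logarithmic factors. We also treat recording probabilities that are unknown and depend on the value being recorded, provided that they are at least $\rho$. If the cases come from a noisy-or network, its distribution is still learned in polynomial time, apart from the marginals of nodes that are nearly independent of all others.

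## 1 Introduction

The noisy-or gate makes belief networks with many parents per node practical, because it needs only one number for each link. It is natural to ask that these numbers be learned from case records. Real records, however, are incomplete. A patient undergoes only a few of the available tests, and whether a finding is written down may depend on the finding itself.

Peng and Zhou [17] gave an incremental, Hebbian method for learning noisy-or networks from complete cases with a known node ordering. When an effect is present, its present potential causes compete for the credit. Their concluding section asks how imperfect cases, including cases with missing variables, can be handled.

The difficulty is that the credit due to one cause depends on all the others. If a node has $d$ potential parents and each entry is recorded with probability $\rho$, the whole family is recorded with probability $\rho^{d+1}$. Discarding incomplete families therefore costs exponentially many cases. The EM algorithm [10] uses every case, but it requires inference in the network and need not reach a global maximum of the likelihood. Unbiased gradient estimates avoid inference, but the guarantee known for Ising models is exponential in the total weight entering a node [6].

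In this paper we show that noisy-or networks escape these costs. Put

$$\kappa=\max\{1,(1-\rho)/\rho\}.$$

For fixed $\rho$ and independently recorded entries, we obtain three main results.

1. Given the ordering and $\rho$, a one-pass rule finds a network within $\varepsilon$ of the best one from $\widetilde O(n(n/\varepsilon)^{2\kappa})$ cases. The distribution of the cases is arbitrary (Theorem 1).
2. For inverse-polynomial $\varepsilon$, that number is necessary up to logarithmic factors. For $\rho\ge 1/2$ the hard distributions are noisy-or networks. For $\rho<1/2$ they have noisy-or effects and dependent causes (Theorem 2).
3. If the cases come from a noisy-or network in the given ordering, polynomial time suffices even when the recording probabilities are unknown, value-dependent numbers in $[\rho,1]$. Only the marginals of nearly isolated nodes are left undetermined (Theorem 3).

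The rule rests on two observations. First, the noisy-or log-likelihood is, up to a linear term and a small error, a mixture of events of the form "no cause in $S$ is present," and the mixture has only logarithmic total weight. Estimating the probability of one such event is the problem of lossy population recovery [4,12,18]. Second, these estimates must be biased to keep their variance small, but the bias can be made to favor every cause. Competition then limits its total effect, however many causes there are.

Section 2 fixes the model. Section 3 develops and analyzes the rule, and Section 4 proves the lower bound. Section 5 treats unknown recording probabilities and unknown orderings. Section 6 compares the results with earlier work, and Section 7 lists what remains open.

## 2 Noisy-Or Networks and Incomplete Cases

A case is a vector $V=(v_1,\dots,v_n)\in\{0,1\}^n$. We add a constant node $v_0=1$. A noisy-or network $Q$ in the order $1,\dots,n$ has causal strengths $c_{ij}\in[0,1]$ for $0\le i<j$, and

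$$Q(v_j=0\mid v_1,\dots,v_{j-1})=\prod_{i<j}(1-c_{ij}v_i).$$

The strength $c_{0j}$ is the prior of a root or the leak of a non-root, and it may be zero. As in Neal [13], we use the weights $\theta_{ij}=-\ln(1-c_{ij})\in[0,\infty]$, with $\infty\cdot0=0$.

Cases are drawn independently from a distribution $P$. Until Section 5, each entry is recorded with a known probability $\rho\in(0,1)$, independently of everything else, and is otherwise marked as missing. The objective is to return a noisy-or network $\widehat Q$ in the given order such that

$$E\,\mathrm{KL}(P\|\widehat Q)\le\inf_Q \mathrm{KL}(P\|Q)+\varepsilon. \tag{1}$$

The infimum is over noisy-or networks in that order, and $0<\varepsilon\le1$. Note that Eq. (1) concerns the distribution of *complete* cases, although the learner may never see one. The notation $\widetilde O$ hides a factor $C\ln^C(2n/\varepsilon)$, where $C$ depends only on $\rho$. We write $\mathrm{TV}$ for total variation distance.

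Fix a node $j$. Write $y=v_j$, $x=(v_0,\dots,v_{j-1})$, $\theta_i=\theta_{ij}$ and $u=\sum_i\theta_ix_i$. The expected loss of its gate is

$$f(\theta)=E\big[(1-y)u-y\ln(1-e^{-u})\big]. \tag{2}$$

The divergence $\mathrm{KL}(P\|Q)$ is the sum of the $n$ gate losses minus the entropy of $P$. It therefore suffices to minimize each loss to within $\delta=\varepsilon/n$. Set

$$a=\frac{\delta}{8n},\qquad B=\ln\frac{16}{\delta},\qquad K=\lceil B/a\rceil,\qquad H=\sum_{k=1}^K\frac1k .$$

Two approximations will be used.

*Clipping.* Moving every weight to the nearest point of $[a,B]$ replaces $u$ by a number between $\min(u,B)$ and $u+na$. Since $na=\delta/8$ and $-\ln(1-e^{-B})\le\delta/8$, the loss on each case increases by at most $\delta/8$.

*Truncation.* Define the convex function

$$f_K(\theta)=E\Big[(1-y)u+y\sum_{k=1}^K\frac{e^{-ku}}k\Big]. \tag{3}$$

Whenever $\theta_0\ge a$, we have $0\le f-f_K\le e^{-Ka}/(Ka)\le\delta/16$.

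## 3 The Learning Rule

If $\rho>1/2$, we discard recorded entries at random to reduce the rate to $1/2$. This does not change $\kappa$. We may thus assume in this section that $\rho\le1/2$ and $\kappa=1/\rho-1$.

### 3.1 Estimating the Absence of Causes

Suppose that $s$ causes in some set are present. The number recorded as present is $J\sim\mathrm{Bin}(s,\rho)$. We need a function of $J$ whose mean is close to $\mathbf 1[s=0]$ and never below it.

Let $\lambda\ge2$ solve $\lambda e^{-\lambda/2}=\delta\rho^2/(16H)$, and put

$$\eta=e^{-\lambda/2},\qquad \gamma=\frac{\rho^2}{\lambda},\qquad r=\frac{\rho-\gamma}{1-\gamma},\qquad G=4(1+\lambda)\eta^{1-\kappa}.$$

Then $2\eta H/\gamma=\delta/8$ and $G=\widetilde O(\delta^{1-\kappa})$. Let $\Lambda$ be a Poisson variable with mean $\lambda$, and define

$$g_0(J)=\sum_{l=0}^J\binom Jl\Big(-\frac1r\Big)^l\Pr(\Lambda\ge l),\qquad g(J)=\Big(1-\frac\gamma\rho\Big)^J\big(g_0(J)+\eta\big). \tag{4}$$

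The function $g_0$ is inclusion–exclusion stopped at a random order. Random truncation of this kind comes from [16] and is applied to population recovery in [18].

**Lemma 1:** For all integers $J,s\ge0$, we have $|g(J)|\le G(1-\gamma/\rho)^J$ and

$$0\le E\,g(\mathrm{Bin}(s,\rho))-\mathbf 1[s=0]\le2\eta(1-\gamma)^s .$$

**Proof:** The Laguerre polynomials $\mathcal L_m(z)=\sum_l\binom ml(-z)^l/l!$ satisfy $|\mathcal L_m(z)|\le e^{z/2}$ for $z\ge0$ [19, Eq. (7.21.3)].

Since $E\binom{\mathrm{Bin}(s,r)}{l}=r^l\binom sl$, the mean of $g_0(\mathrm{Bin}(s,r))$ is $E\sum_{l\le\Lambda}(-1)^l\binom sl$. This equals 1 for $s=0$. For $s\ge1$ it equals

$$E\,(-1)^\Lambda\binom{s-1}{\Lambda}=e^{-\lambda}\mathcal L_{s-1}(\lambda),$$

which lies in $[-\eta,\eta]$. Expanding the binomial probabilities gives

$$E\,g(\mathrm{Bin}(s,\rho))=(1-\gamma)^s\big(E\,g_0(\mathrm{Bin}(s,r))+\eta\big),$$

and the second assertion follows.

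For the first, use $\Pr(\Lambda\ge l)=e^{-\lambda}\lambda^l/l!+\int_0^\lambda e^{-z}z^l/l!\,dz$ to obtain

$$g_0(J)=e^{-\lambda}\mathcal L_J(\lambda/r)+\int_0^\lambda e^{-z}\mathcal L_J(z/r)\,dz .$$

As $r\le1/2$, this gives $|g_0(J)|\le(1+\lambda)e^{\lambda/(2r)-\lambda}$. As $\gamma\le\rho/2$, we also have $1/r\le1/\rho+2/\lambda$. Hence $|g_0(J)|\le e(1+\lambda)\eta^{1-\kappa}$, and so $|g_0(J)|+\eta\le G$. □

### 3.2 Assigning Credit to Hidden Causation Events

Let $\tilde x_i$ indicate that $x_i$ is recorded as 1. For the constant node, the learner draws $\tilde x_0$ itself, equal to 1 with probability $\rho$. Let $\tilde y$ and $\tilde z$ indicate that $y$ is recorded as 1 and as 0, respectively.

All weights start at $B$. On each case, every gate performs three steps.

1. Draw $k\in\{1,\dots,K\}$ with probability $1/(kH)$. Form a set $S$ by including each potential cause $i$ independently with probability $\pi_i=1-e^{-k\theta_i}$.

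2. For each $i$, count its recorded competitors $J_i=\sum_{l\in S\setminus\{i\}}\tilde x_l$, and compute

$$q_i=\frac{Hk}{\rho^2}\,\tilde y\,\tilde x_i\,e^{-k\theta_i}g(J_i),\qquad D_i=\frac{\tilde z\,\tilde x_i}{\rho^2}-q_i. \tag{5}$$

3. Replace each $\theta_i$ by the point of $[a,B]$ nearest to

$$\frac{\theta_i}{1+\alpha\theta_iD_i}. \tag{6}$$

The quantity $q_i$ takes the place of the competition factor in [17]. A link changes only when its cause is recorded as present and its effect is recorded. The learning rate $\alpha$ and the number of cases $N$ are given by

$$M=\frac{H^2G^2/\gamma+B}{\rho^2},\qquad \alpha=\frac{\delta}{16M},\qquad N=\Big\lceil\frac{8n\ln(B/a)}{\alpha\delta}\Big\rceil .$$

The output is the average of the $N$ weight vectors held just before the updates.

The values $g(0),\dots,g(n)$ are tabulated once. Each $J_i$ is a common sum minus at most one term. Counting exponentials and random draws as single operations, the whole network needs $O(n^2)$ operations per case and $O(n^2)$ stored numbers.

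### 3.3 Convergence Analysis

The next lemma says that no cause receives too little credit on average. It also says that the excess credit, weighted by the current weights, is small in total.

**Lemma 2:** Suppose all weights lie in $[a,B]$. Then $E D=\nabla f_K(\theta)-e$, where

$$e_i\ge0\ \text{ for all } i,\qquad \sum_i\theta_ie_i\le\delta/8 .$$

Moreover, $|\theta_iD_i|\le M$ always, and $E\sum_i(\theta_iD_i)^2\le M(1+f_K(\theta))$.

**Proof:** We use the two inequalities

$$k\theta_ie^{-k\theta_i}\le\pi_i\le1,\qquad \sum_i\pi_ix_i\prod_{l\ne i}(1-\gamma\pi_lx_l)\le\frac1\gamma . \tag{7}$$

The first follows from $1+t\le e^t$. In the second, $\gamma$ times the left side is the probability of exactly one success in independent trials with success probabilities $\gamma\pi_ix_i$.

Fix the complete case, and let $s_i=\sum_{l\in S\setminus\{i\}}x_l$. Given $k$ and $S$, the variables $\tilde y$, $\tilde x_i$ and $J_i\sim\mathrm{Bin}(s_i,\rho)$ are independent. Given $k$ alone,

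$$x_ie^{-k\theta_i}\Pr(s_i=0)=x_ie^{-ku},\qquad E(1-\gamma)^{s_i}=\prod_{l\ne i}(1-\gamma\pi_lx_l).$$

Lemma 1 therefore gives

$$0\le E[q_i\mid x,y]-yx_i\sum_{k=1}^Ke^{-ku}\le2\eta\sum_{k=1}^Kx_ie^{-k\theta_i}\prod_{l\ne i}(1-\gamma\pi_lx_l).$$

The first term of $D_i$ has conditional mean $(1-y)x_i$. By Eq. (3), $e_i$ is thus the expectation of the middle expression above. Multiplying by $\theta_i$, summing over $i$ and applying Eq. (7), we get

$$\sum_i\theta_ie_i\le2\eta\sum_{k=1}^K\frac1{k\gamma}=\frac\delta8 .$$

At most one of the two terms of $D_i$ is nonzero, so $|\theta_iD_i|\le\max(B,HG)/\rho^2\le M$. The first term contributes at most $B\,E[(1-y)u]/\rho^2\le Bf_K(\theta)/\rho^2$ to the second moment. For the other term,

$$(\theta_iq_i)^2\le H^2G^2\rho^{-4}\,\tilde y\,\tilde x_i\,\pi_i\,(1-\gamma/\rho)^{J_i}.$$

Given $k$ and the complete case, the last factor has mean $\prod_{l\ne i}(1-\gamma\pi_lx_l)$. Eq. (7) then yields $E\sum_i(\theta_iq_i)^2\le H^2G^2/(\rho^2\gamma)$. □

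We can now prove the main result.

**Theorem 1:** Fix $\rho\in(0,1)$, and suppose that $\rho$ and the ordering are given. For every distribution $P$ on $\{0,1\}^n$, the rule satisfies Eq. (1) after $N=\widetilde O(n(n/\varepsilon)^{2\kappa})$ incomplete cases.

**Proof:** Consider one gate, and let $\theta^*$ minimize $f$ over weights in $[a,B]$. A leak alone achieves loss $\ln2$. By clipping,

$$f_K(\theta^*)\le f(\theta^*)\le\inf f+\delta/8\le1 .$$

We use the Liapunov function

$$\Psi(\theta)=\sum_i\Big(\frac{\theta_i^*}{\theta_i}-1-\ln\frac{\theta_i^*}{\theta_i}\Big)\ge0 .$$

Its initial value is at most $n\ln(B/a)$. Its $i$th term decreases as $\theta_i$ moves toward $\theta_i^*$, so the clipping in Step 3 cannot increase it.

By Lemma 2, $|\alpha\theta_iD_i|\le1/16$. Since $\ln(1+t)\ge t-t^2$ in this range, one update changes $\Psi$ by at most

$$\sum_i\big(\alpha\theta_i^*D_i-\ln(1+\alpha\theta_iD_i)\big)\le-\alpha\langle D,\theta-\theta^*\rangle+\alpha^2\sum_i(\theta_iD_i)^2 .$$

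Both $e$ and $\theta^*$ are nonnegative. Lemma 2 and convexity therefore give

$$\langle ED,\theta-\theta^*\rangle=\langle\nabla f_K(\theta),\theta-\theta^*\rangle-\langle e,\theta\rangle+\langle e,\theta^*\rangle\ge f_K(\theta)-f_K(\theta^*)-\frac\delta8 .$$

Here the sign of the bias matters, because we have no useful upper bound on $\langle e,\theta^*\rangle$.

Let $F$ be the average of $Ef_K(\theta)$ over the $N$ rounds. Summing the expected changes of $\Psi$, we obtain

$$F-f_K(\theta^*)\le\frac\delta8+\frac{n\ln(B/a)}{\alpha N}+\alpha M(1+F)\le\frac\delta4+\frac{\delta(1+F)}{16}.$$

This implies $F\le2$, and then $F\le f_K(\theta^*)+7\delta/16$. By convexity and truncation, the averaged weights $\bar\theta$ satisfy

$$Ef(\bar\theta)\le F+\delta/16\le\inf f+\delta .$$

Summing over the gates proves Eq. (1). Finally, $N=\widetilde O(nG^2/\delta^2)=\widetilde O(n\delta^{-2\kappa})$. □

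The links themselves are recovered when the data distinguish them. Suppose $P$ is a noisy-or network in the given order. For $1\le i<j$, let $w$ range over the values of the other predecessors of $j$. Let $A_b(w)$ be the probability that gate $j$ outputs 0 on inputs $v_i=b$ and $w$. Define

$$\mu_{ij}=\sum_w\min\{P(v_i=0,w),\,P(v_i=1,w)\}\,A_0(w).$$

**Corollary:** The learned strengths satisfy $\mu_{ij}\,E|\hat c_{ij}-c_{ij}|\le\sqrt{\varepsilon/(2n)}$. If all $\mu_{ij}\ge\mu$ and all links have strength at least $c$, then the cut-off $c/2$ recovers the structure with probability at least $1-n^{3/2}\sqrt\varepsilon/(c\mu)$.

**Proof:** We have $(\hat c_{ij}-c_{ij})A_0=(A_1-\hat A_1)-(1-\hat c_{ij})(A_0-\hat A_0)$. Hence $\mu_{ij}|\hat c_{ij}-c_{ij}|$ is at most the mean absolute error of the learned gate. By Pinsker's and Jensen's inequalities, this error has expectation at most $\sqrt{\delta/2}$. Markov's inequality and a union bound give the second assertion. □

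## 4 The Number of Cases Needed

The bound of Theorem 1 is $\widetilde O(n^3/\varepsilon^2)$ as long as at most half of the entries are missing. Its exponent grows beyond that point. Both regimes are unavoidable.

**Theorem 2:** Fix $\rho\in(0,1)$ and $A>0$. There is a constant $C$ such that, for all large $n$ and $n^{-A}\le\varepsilon\le1$, every learner that satisfies Eq. (1) for all $P$ needs at least $n(n/\varepsilon)^{2\kappa}/\ln^Cn$ cases. This holds even for two-layer distributions in which each effect is exactly a noisy-or of the causes. If $\rho\ge1/2$, the causes may also be taken independent, so that $P$ is a noisy-or network.

For $\rho<1/2$ we need a perturbation that is hard to see in incomplete cases. Let $T_s(l)$ be the probability of finding $l$ ones in a uniformly random $R$-subset of $m$ entries, of which $s$ are ones. The following lemma adapts the complex-analytic lower bound of [18]. Its proof is in the Appendix.

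**Lemma 3:** Fix $\rho<1/2$. For a large integer $t$, put $m=t^4$ and $R=\lceil(\rho+1/t)m\rceil$. There is a real function $\sigma$ on $\{0,\dots,m\}$ with

$$\sum_s\sigma(s)=0,\qquad\sum_s|\sigma(s)|\le1,\qquad\sigma(0)=\frac{e^{-t/2}}{2t},\qquad\max_l\Big|\sum_s\sigma(s)T_s(l)\Big|=O(me^{-\kappa t/2}).$$

**Proof of Theorem 2:** *The common construction.* There are $h=\lfloor n/2\rfloor$ causes called selectors. There are also $b=\lfloor n/(2m+2)\rfloor$ blocks, each with $m$ causes and one effect. Unused nodes are always 0, and the effects come last in the order.

The distributions are indexed by $\omega\in\{0,1\}^{h\times b}$. Effect $j$ has no leak. It has links of strength 1 from the causes in its block, and a link of strength $p\,\omega_{ij}$ from selector $i$. We will choose $p$ with $bp\ge100\varepsilon$.

Let $\mathcal E_{ij}$ be the event that $i$ is the only present selector and all causes in block $j$ are absent. For any $\omega,\omega'$ differing only at $(i,j)$, we will verify two properties.

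(a) The two laws of the predecessors of effect $j$, restricted to $\mathcal E_{ij}$, dominate a common measure of mass at least $1/(12h)$.

(b) The two laws of the $N$ incomplete cases are within total variation $1/2$.

These properties contradict Eq. (1), by Assouad's argument. Indeed, for every $q\in[0,1]$,

$$\mathrm{KL}(\mathrm{Ber}(0)\|\mathrm{Ber}(q))+\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge q+(\sqrt p-\sqrt q)^2\ge p/2 .$$

By (a), the excess losses of any gate on $\mathcal E_{ij}$ under $\omega$ and $\omega'$ sum to at least $p/(24h)$. By (b), the learner's expected excess loss on $\mathcal E_{ij}$, averaged over $\omega$, is at least $p/(96h)$. For fixed $j$ these events are disjoint, and every gate has nonnegative excess loss. The average total excess is thus at least $bp/96>\varepsilon$.

To verify (b), we give the learner *enlarged records*. Such a record shows all selectors, all effects, and a uniformly random $R$-subset of the causes in each block. An ordinary record can be simulated from it, unless the number of causes to be recorded in some block exceeds $R$. Let $d$ bound the divergence between single enlarged records under $\omega_{ij}=1$ and $\omega_{ij}=0$. By Pinsker's inequality, (b) holds if

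$$Nd\le1/8\qquad\text{and}\qquad Nb\Pr(\mathrm{Bin}(m,\rho)>R)\le1/8. \tag{8}$$

*The case $\rho\ge1/2$.* Take $m=\lceil\ln^2n\rceil$, $R=m-1$ and $p=100\varepsilon/b$. All causes are independent. Selectors have prior $1/h$, and block causes have prior $1/m$. Then $P(\mathcal E_{ij})\ge1/(4eh)$, which gives (a).

The bit $\omega_{ij}$ changes only the conditional law of effect $j$. It does so only when selector $i$ is present and the revealed causes of block $j$ are absent. The probability that the effect is absent then changes from some $z\le1-1/m$ to $z(1-p)$. The corresponding $\chi^2$ divergence is $zp^2/(1-z)\le mp^2$, so we may take $d=mp^2/h$.

Since $\rho^m$ is smaller than every inverse polynomial in $n$, Eq. (8) holds for all $N\le h/(8mp^2)$. This bound is $n^3/\varepsilon^2$ up to logarithmic factors.

*The case $\rho<1/2$.* Take $m,R,\sigma$ from Lemma 3, and put $p=\sigma(0)/(2+\sigma(0))$. Choose the largest $t$ for which $bp\ge100\varepsilon$. Since $bp$ has order $ne^{-t/2}/t^5$, we have $t=\Theta(\ln n)$, and $e^{t/2}$ equals $n/\varepsilon$ up to logarithmic factors.

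Describe a block by the number $s$ of its present causes and the value $y$ of its effect. Given $s$, the present causes form a uniformly random subset. Define a law $\nu_0$ by

$$\nu_0(0,0)=\frac12,\qquad \nu_0(s,1)=\frac1{4m}+\frac{|\sigma(s)|}{4\sum_{s'\ge1}|\sigma(s')|}\quad(1\le s\le m).$$

Obtain $\nu_1$ by adding $\sigma(s)/4$ to the mass of $(s,1)$ for every $s\ge0$. Both are probability laws. Under each, $s\ge1$ forces $y=1$. Given $s=0$, the probability of $y=1$ is 0 under $\nu_0$ and $p$ under $\nu_1$.

Now let exactly one selector $i$ be present, chosen uniformly. Given $i$, let the blocks be independent, with block $j$ having law $\nu_{\omega_{ij}}$. The effects have the required gates, and (a) holds with mass $1/(2h)$.

We have $\sum_{s=0}^mT_s(l)=(m+1)/(R+1)$ and $R<m$. Hence $\sum_{s\ge1}T_s(l)\ge1/m$ for every $0\le l\le R$. Under $\nu_0$, the probability of seeing $y=1$ and $l$ present causes is therefore at least $1/(4m^2)$. By Lemma 3, passing to $\nu_1$ changes this probability by $O(me^{-\kappa t/2})$. Records with $y=0$ are unaffected, and given $l$ the positions carry no information. Bounding KL by $\chi^2$ gives

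$$d=O(m^5e^{-\kappa t}/h).$$

Hoeffding's inequality gives $\Pr(\mathrm{Bin}(m,\rho)>R)\le e^{-2t^2}$. Thus Eq. (8) holds for all $N$ up to a constant multiple of $he^{\kappa t}/m^5$. This bound is $n(n/\varepsilon)^{2\kappa}$ up to logarithmic factors. □

## 5 Learning with Less Prior Knowledge

### 5.1 Unknown, Value-Dependent Recording

Suppose now that node $i$ is recorded with probability $\rho_i(v_i)\in[\rho,1]$, independently across nodes given the case. The learner knows the lower bound $\rho$, but none of the $2n$ probabilities. Such data are not missing at random.

Some information is then lost for good. For an isolated node with prior $p$, the records reveal only $p\,\rho_i(1)$ and $(1-p)\rho_i(0)$, which in general do not determine $p$. For noisy-or networks, near-isolation is the only obstruction.

**Theorem 3:** Fix $\rho\in(0,1)$, and let $P$ be any noisy-or network in the given order, with one-node marginals $P_i$. In time polynomial in $n/\varepsilon$, one can find a set $U$ of nodes and a noisy-or network $\widehat Q$ on the remaining nodes such that, with probability at least $0.9$,

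$$\mathrm{TV}\Big(P,\ \widehat Q\otimes\bigotimes_{i\in U}P_i\Big)\le\varepsilon ,$$

and every node in $U$ has covariance at most $\varepsilon$ with every other node. In particular, all of $P$ is learned if each node has covariance greater than $\varepsilon$ with some other node.

**Proof:** Use the parameters of Sections 2 and 3 with $\delta=\varepsilon^2/(200n)$. A gate with weights in $[a,B]$ has loss at most $L=nB+\ln(2/a)$ on every case. Put

$$\beta=\min\Big\{\frac{\delta}{8L},\frac{\delta^2}{128}\Big\},\qquad\tau=\frac{\rho^3\beta}{4n^2},\qquad\xi=\frac{\tau}{600\,nN}.$$

*Estimating the recording probabilities.* Let $I_i^b$ indicate that node $i$ is recorded as $b$, and let $w_i^b=1/\rho_i(b)$. For $l\ne i$,

$$\begin{pmatrix}EI_i^0&EI_i^1\\ EI_i^0I_l^1&EI_i^1I_l^1\end{pmatrix}\begin{pmatrix}w_i^0\\ w_i^1\end{pmatrix}=\begin{pmatrix}1\\ EI_l^1\end{pmatrix}. \tag{9}$$

The determinant is $\rho_i(0)\rho_i(1)\rho_l(1)\,\mathrm{Cov}(v_i,v_l)$. With probability $0.99$, a first batch of $O(\xi^{-2}\ln 2n)$ cases estimates all these expectations to within $\xi$, and hence all determinants to within $4\xi$. Condition on such a batch.

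Put $i$ in $U$ if all its estimated determinants have absolute value below $\tau$. Every covariance between such a node and another node is at most $2\tau/\rho^3=\beta/(2n^2)\le\varepsilon$.

Let $W$ be the set of remaining nodes. For $i\in W$, solve an empirical version of Eq. (9) whose determinant has absolute value at least $\tau$. The true solution has residual at most $3\xi/\rho$, and the inverse matrix has absolute row sums at most $2/\tau$. Hence $|\hat w_i^b-w_i^b|\le6\xi/(\rho\tau)$.

Take $N$ fresh cases. For $i\in W$, keep an entry recorded as $b$ with probability $\rho\hat w_i^b$, clipped to $[0,1]$. The resulting recording probabilities are within $6\xi/\tau$ of $\rho$. These cases can thus be coupled with cases recorded at exactly rate $\rho$, with failure probability at most $6nN\xi/\tau=0.01$. Let $\widehat Q$ be the output of the rule of Section 3 on $W$.

*The discarded nodes are nearly independent.* A case is a nondecreasing function of independent bits, one for each link, including the links from $v_0$. By Harris's inequality [8], any two nondecreasing functions of the case have nonnegative covariance.

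Let $\phi$ be any $[0,1]$-valued function of the nodes other than $i$. Both $\sum_{l\ne i}v_l+\phi$ and $\sum_{l\ne i}v_l-\phi$ are nondecreasing. As in Newman [15], it follows that

$$|\mathrm{Cov}(v_i,\phi)|\le\sum_{l\ne i}\mathrm{Cov}(v_i,v_l).$$

Every $[0,1]$-valued function of the case has the form $(1-v_i)\phi_0+v_i\phi_1$. Making $v_i$ independent of the rest therefore changes $P$, or any marginal of $P$ containing $i$, by at most $2\sum_{l\ne i}\mathrm{Cov}(v_i,v_l)$ in total variation. Doing this successively for $i\in U$ gives

$$\mathrm{TV}(P,P')\le\beta,\qquad\text{where } P'=P_W\otimes\bigotimes_{i\in U}P_i . \tag{10}$$

*The remaining gates are nearly noisy-or.* For $j\in W$, let $x$ consist of its predecessors in $W$. Write the probability that gate $j$ outputs 0 as $A(x)Z$, where $Z\in[0,1]$ collects the factors from $U$. Then $P(v_j=0\mid x)=A(x)E[Z\mid x]$.

Put $\bar Z=E_{P'}Z$. The function $A(x)\bar Z$ defines a noisy-or gate with a modified leak. Applying Eq. (10) to the function $(Z-\bar Z)\,\mathrm{sign}(E[Z\mid x]-\bar Z)$ shows that this gate has mean absolute error at most $2\beta$.

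Clip this gate. On each case its loss increases by at most $\delta/8$ and is now at most $L$. The binary entropy satisfies $|\mathrm{Ent}(p)-\mathrm{Ent}(q)|\le \mathrm{Ent}(|p-q|)\le2\sqrt{|p-q|}$. Consequently, the expected loss of the clipped gate exceeds the conditional entropy of $v_j$ given $x$ by at most

$$\delta/8+2L\beta+2\sqrt{2\beta}\le\delta .$$

By the proof of Theorem 1, learning adds at most $\delta$ per gate. The run at exactly rate $\rho$ thus has $E\,\mathrm{KL}(P_W\|\widehat Q)\le2n\delta=\varepsilon^2/100$. By Markov's and Pinsker's inequalities, $\mathrm{TV}(P_W,\widehat Q)\le\varepsilon/2$ with probability at least $0.98$. Combining this with Eq. (10) and the two earlier failure probabilities proves the theorem. □

### 5.2 Unknown Ordering

We return to recording at a known rate $\rho$. The ordering makes the rule fast, but it is not needed for the bound on the number of cases. The proof is in the Appendix.

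**Theorem 4:** For fixed, known $\rho\in(0,1)$ and arbitrary $P$, an exhaustive search using $\widetilde O(n(n/\varepsilon)^{2\kappa})$ incomplete cases returns, with probability at least $0.9$, a noisy-or network whose divergence from $P$ is within $\varepsilon$ of the infimum over all orderings. No polynomial time bound is claimed.

## 6 Comparisons with Earlier Work

**Complete cases.** Peng and Zhou [17] and Neal [13] adjust each link by a quantity that depends on all present potential causes. Eq. (5) estimates such a quantity without seeing those causes. The convexity of the loss in the weights was exploited by Netrapalli and Sanghavi [14] for epidemic cascades. Eq. (6) is mirror descent with a logarithmic barrier, a known device in online learning [5].

**Population recovery.** This is the closest work in technique. Dvir et al. [4] introduced the problem, and Moitra and Saks [12] solved it in polynomial time for every fixed $\rho$. Polyanskiy, Suresh and Wu [18] showed that estimating the probability of one vector to within $\delta$ takes $\delta^{-2\kappa}$ samples, up to logarithmic factors. The exponent $2\kappa$ and its transition at $\rho=1/2$ are theirs. What is added here is that a whole network, with an unbounded loss and unrestricted weights, can be optimized in one pass at that exponent, with the optimal dependence on $n$. This uses the expansion in Eq. (3), the one-sided estimate of Lemma 1, and the competition bound of Lemma 2.

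**Graphical models with missing entries.** Van den Broeck et al. [20] estimate conditional probability tables without inference, from cases in which the relevant variables are jointly recorded. Goel, Kane and Klivans [6] learn Ising models by an incremental rule, with a sample bound exponential in the total weight at a node. Their coupling argument for an estimated common recording rate is adapted in Theorem 3. Choudhury et al. [2] treat logistic regression with missing covariates. For halfspaces, erasures can raise the sample complexity from polynomial to exponential [11], which contrasts with Theorem 1. Using a second variable to identify value-dependent recording, as in Eq. (9), is a known idea [3]. Theorem 3 needs no lower bound on the dependence between variables, because in a noisy-or network a node without a useful partner can be detached.

**Noisy-or networks with unobserved nodes.** Halpern and Sontag [7] and Arora et al. [1] allow an entire layer to be hidden, which our setting does not. They assume a bipartite network with known structure or with conditions on the weights. He et al. [9] learn marginal activation probabilities from cascades with missing activations and fully observed seeds. Their proper learning result does not give an efficient algorithm.

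## 7 Conclusions

Given the node ordering, any fixed rate of independent recording suffices to learn noisy-or networks in polynomial time, however dense or deep they are. When the rate is known, an incremental rule achieves the distribution-free guarantee of Eq. (1) with a nearly optimal number of cases. When the cases come from a noisy-or network, the recording probabilities may be unknown and value-dependent, at the price of the marginals of nearly isolated nodes.

Three questions are left open. First, for $\rho<1/2$ our lower bound uses dependent causes, so a smaller exponent may be possible when $P$ is itself a noisy-or network. Second, we do not treat records in which absent findings are falsely reported as present. Third, the rule has not been tested experimentally, and its logarithmic factors are large when $\rho$ is small.

## Appendix

**I. Proof of Lemma 3.** Let

$$F(w)=\exp\Big(\frac t2-\frac t{1-w}\Big)=\sum_{s\ge0}F_sw^s .$$

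For $0<q\le1$, on the disk $|w-(1-q)|\le q$ with $w\ne1$, we have $\mathrm{Re}\,\frac1{1-w}\ge\frac1{2q}$. On that disk,

$$|F(w)|\le e^{-t(1/q-1)/2}. \tag{11}$$

Taking $q=1$ shows that $|F_s|\le1$. With $\varrho=1-1/t$, define $\sigma$ by

$$\hat\sigma(\zeta)=\sum_s\sigma(s)\zeta^s=\frac{1-\zeta}{2t}\sum_{s<t^3}F_s(\varrho\zeta)^s .$$

The first three assertions follow at once, and $\sigma$ vanishes beyond $t^3\le m/2$.

For the last assertion, put $\bar r=R/m\in[\rho,\rho+2/t]$ and $A(z)=1-\bar r+\bar rz$. Consider the polynomial

$$\Phi(z,z')=\sum_s\sigma(s)A(z)^sA(z')^{m-s}.$$

Its coefficient of $z^lz'^{R-l}$ is $\Pr(\mathrm{Bin}(m,\bar r)=R)\sum_s\sigma(s)T_s(l)$. The binomial probability is at least $1/(m+1)$, since $R$ is the mode. It thus suffices to prove $|\Phi|=O(e^{-\kappa t/2})$ for $|z|=|z'|=1$.

On the unit circle, $|A(z')|^2=1-\bar r(1-\bar r)|1-z'|^2$. If $|1-z'|\ge1/(4t)$, then

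$$|\Phi|\le|A(z')|^{m/2}\le e^{-\bar r(1-\bar r)t^2/64},$$

which is small enough.

Otherwise, $\zeta=A(z)/A(z')$ is within $1/(2t)$ of $A(z)$, and $|\Phi|\le|\hat\sigma(\zeta)|$. The point $\varrho\zeta$ lies in the disk of Eq. (11) for $q=\varrho\bar r+1/t\le\rho+3/t$. Hence

$$|F(\varrho\zeta)|\le e^{3/(2\rho^2)}e^{-\kappa t/2}.$$

Also $|\varrho\zeta|\le1-1/(2t)$, so the terms with $s\ge t^3$ contribute at most $2te^{-t^2/2}$. Since $|1-\zeta|\le2t$, the required bound follows. □

**II. Proof of Theorem 4.** Assume $\rho\le1/2$ as in Section 3, and assume $\delta\le1/2$. For each gate, let $x$ contain the constant node and all other nodes. Restrict the weights to the grid $\{0,a,\dots,Ka\}$, with $\theta_0\ge a$.

Any network can be moved to this grid by rounding its weights up, capping them at $Ka$, and raising each leak weight to at least $a$. This creates no link between actual nodes. As with clipping, it costs at most $\delta/8$ per gate.

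Let $\hat f(\theta)$ be the sample average of

$$\sum_i\theta_i\frac{\tilde z\tilde x_i}{\rho^2}+\frac{\tilde y}{\rho}\sum_{k=1}^K\frac1k\,E_S\,g\Big(\sum_{l\in S}\tilde x_l\Big),$$

where, for each $k$, the set $S$ is distributed as in Step 1.

The second term is bounded by $HG/\rho$. By Lemma 1, its mean is within $2\eta H\le\delta/8$ of the second term of Eq. (3). By Hoeffding's inequality, $O(n\ln(K+1)\,H^2G^2/(\rho\delta)^2)$ cases make its sampling error at most $\delta$ for all gates and grid points, with probability $0.95$.

In the first term, the coefficient of $\theta_i$ lies in $[0,\rho^{-2}]$ and has mean $p_i=E(1-y)x_i$. By Bernstein's inequality, $O(nB\ln(2n)/(\rho\delta)^2)$ cases estimate all $n^2$ such means to within $\delta(p_i+1/(nB))$, with probability $0.95$. Since $\sum_i\theta_i\le2nB$, the resulting error is at most $\delta(f+2)$.

Together with truncation, these bounds give $|\hat f-f|\le\delta(f+4)$ throughout the grid. Return the acyclic grid network that minimizes the sum of the $\hat f$. The best grid network has total loss at most $n$, so the returned network exceeds it by at most $10n\delta/(1-\delta)\le20\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/21$ proves the theorem. □
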